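# OPTIMAL CONTROL OF THE OBSTACLE PROBLEM IN TWO AND THREE DIMENSIONS: MORSE THEORY, M-STATIONARITY AND THE LIMITS OF PATH-FOLLOWING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking-type optimal control problem for the obstacle problem is considered. The operator is the Laplacian, the source term is continuous, the desired state is bounded, and the control is unconstrained. In space dimensions two and three it is proved that the homotopy type of the lower level sets of the reduced objective can change only at M-stationary values, and that every mountain pass value is attained at an M-stationary point. Both statements fail in one space dimension, as they do for finite dimensional programs, where C-stationary points are needed. The proof rests on a convergence theorem for the relaxation method of Hintermüller and Kopacka. In dimensions two and three, and under a coupling of the parameters of the method, its stationary points of bounded Morse index accumulate only at M-stationary points. This covers local minimizers of the subproblems. Nothing is assumed about the signs of the data, the biactive set or the free boundary.

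*2020 Mathematics Subject Classification.* 49K20, 49M37, 58E05, 90C33.

*Key words and phrases.* Complementarity constraints, obstacle problem, M-stationarity, Morse index, deformation theorem, mountain pass, Moreau-Yosida regularization.

## 1. Introduction

For finite dimensional mathematical programs with complementarity constraints (MPCCs), under the usual constraint qualification, each stationarity concept has a known role. Local minimizers are strongly stationary. Relaxation and penalty methods have C-stationary limits, and these are M-stationary if the iterates satisfy second order necessary conditions [12, 24]. The topology of the lower level sets is governed by the C-stationary points: Jongen, Rückmann and Shikhman [14] showed that each nondegenerate one attaches a cell. A single negative direction in the relaxed problems can already produce a limit that is not M-stationary; see [16].

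Hintermüller and Kopacka [11] developed stationarity concepts and a relaxation method for optimal control of the obstacle problem in function space. The limits of their path-following method satisfy a weak form of C-stationarity. For strong stationarity, which they typically observed numerically, they required conditions such as the boundedness of a multiplier. C-stationarity was also obtained for smoothing methods [23].

Going further is difficult for $n\ge2$. Contact sets can break into many small pieces and leave a capacitary measure in the limit of the adjoint equation [2, 22]. For the same reason, limiting normal cones are very large [9]. M-stationarity of minimizers was derived in one space dimension in [13], and in [26] under the assumption that regularized adjoint states converge in capacity.

We determine what these concepts mean for the relaxation method and for the level sets of the function space problem. We treat the Laplacian with a continuous source term, a bounded desired state and no control constraints. For $n\in\{2,3\}$ we prove two results.

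* **Lower level sets change their homotopy type only at M-stationary values, and mountain pass values are M-stationary** (Theorem 5.1). In contrast with [14], the other C-stationary points are not needed. The theorem is false for $n=1$ (Example 6.2).
* **Stationary points of the subproblems of [11] with bounded Morse index accumulate only at M-stationary points**, provided the parameters are coupled as in Proposition 3.5 (Theorem 4.1). Thus the second order convergence theorem of Scholtes [24] has a function space counterpart, in which any bound on the index suffices.

The main work takes place near a contact point at which the limiting adjoint state is positive. Since the desired state is arbitrary, the approximating adjoint states could be negative on small sets nearby, and these sets add large positive terms to the second variation. We first exclude this possibility. We then test the second variation with the adjoint state and obtain a $W^{1,4}$-bound, which rules out capacitary limits. The argument can fail only at finitely many points, and points have capacity zero when $n\ge2$.

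Several tools come from other areas. We use Caffarelli's nondegeneracy argument [6] and the localization of instability known from minimal surfaces [25]. That stability improves the integrability of gradients is a theme of the theory of semilinear equations [5]. Section 5 uses a finite dimensional reduction as in [3] and follows the approach to index bounds of [17].

Section 2 states the problem and its relaxation. Section 3 contains the optimality systems and first order estimates. The convergence theorem is proved in section 4, together with a criterion for strong stationarity. Section 5 treats the lower level sets, and section 6 gives examples. Standard facts, labelled (F1)–(F5), are listed in the Appendix.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain with smooth boundary, and let $\mathcal X=H^2(\Omega)\cap H^1_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $H_0^1(\Omega)$. Further, $v^\pm=\max(\pm v,0)$, and $[v]_E$ is the mean of $v$ over $E$. Throughout we assume

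$$\nu>0,\qquad f\in C(\bar\Omega),\qquad y_d\in L^\infty(\Omega),\qquad 0\le\bar\lambda\in L^\infty(\Omega).\tag{H}$$

For $u\in L^2(\Omega)$ the obstacle problem

$$-\Delta y=u+\xi+f,\qquad y\ge0,\qquad \xi\ge0,\qquad (y,\xi)=0\tag{2.1}$$

has a unique solution $(y,\xi)=(S(u),\Xi(u))\in\mathcal X\times L^2(\Omega)$, and $S$ is Lipschitz from $H^{-1}(\Omega)$ to $H^1_0(\Omega)$; see [15]. Since $\Delta y=0$ a.e. on $\{y=0\}$, we have $\|\Xi(u)\|^2=-(u+f,\Xi(u))$. So if $u_i\to u$ in $L^2(\Omega)$, then $\Xi(u_i)\rightharpoonup\Xi(u)$ and the norms converge. Hence $(S,\Xi):L^2(\Omega)\to\mathcal X\times L^2(\Omega)$ is continuous.

The control problem is

$$\min_{u\in L^2(\Omega)}j(u):=J(S(u),u),\qquad J(y,u):=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2.\tag{$\mathcal P$}$$

For $\alpha,\kappa,\gamma>0$, the relaxed-regularized problem of [11] is

$$\begin{aligned}&\min\ J(y,u)+\tfrac\kappa2\|\xi\|^2+\tfrac1{2\gamma}\|(\bar\lambda-\gamma y)^+\|^2\\&\ \text{s.t. }-\Delta y=u+\xi+f,\qquad\xi\ge0,\qquad(y,\xi)\le\alpha.\end{aligned}\tag{$\mathcal P_{\alpha,\gamma}$}$$

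We eliminate $u=u(y,\xi):=-\Delta y-\xi-f$. With a multiplier $r\ge0$ for the last constraint, the Lagrangian on $\mathcal D:=\mathcal X\times\{\xi\in L^2(\Omega):\xi\ge0\}$ is, up to a constant,

$$L(y,\xi)=J(y,u(y,\xi))+\tfrac\kappa2\|\xi\|^2+\tfrac1{2\gamma}\|(\bar\lambda-\gamma y)^+\|^2+r(y,\xi).\tag{2.2}$$

## 3. Stationary points

### 3.1. Optimality systems

We write q.e. for "up to a set of capacity zero". Sobolev functions are evaluated at their Lebesgue points, and sets such as $\{p>0\}$ consist of Lebesgue points; see (F4).

**Definition 3.1.** Let $u\in H_0^1(\Omega)$ and set
$$y=S(u),\quad \xi=\Xi(u),\quad A=\{y=0\},\quad p=\nu u,\quad \lambda=-\Delta p+y-y_d.$$
Suppose that $p=0$ a.e. on $\{\xi>0\}$. With $v$ ranging over $H_0^1(\Omega)$, the point $u$ is called

(i) *C-stationary* if $\langle\lambda,v\rangle=0$ whenever $v=0$ q.e. on $A$, and $\langle\lambda,\varphi p\rangle\le0$ for all $0\le\varphi\in C^1(\bar\Omega)$;

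(ii) *M-stationary* if
$$\langle\lambda,v\rangle\ge0\quad\text{whenever } v=0\text{ q.e. on }A\cap\{p=0\}\text{ and }v\ge0\text{ q.e. on }A\cap\{p<0\};\tag{3.1}$$

(iii) *strongly stationary* if $p\le0$ q.e. on $A$, and $\langle\lambda,v\rangle\ge0$ whenever $v\ge0$ q.e. on $A$ and $v=0$ a.e. on $\{\xi>0\}$.

In case (ii) we call $j(u)$ an *M-stationary value*.

One has (iii)$\Rightarrow$(ii)$\Rightarrow$(i), and (i) implies almost C-stationarity in the sense of [11]. Condition (iii) is that of Mignot and Puel [19]. Condition (3.1) says that $\lambda=0$ where $y>0$ or $p>0$, and that $\lambda\ge0$ where $p<0$. It is the capacitary notion of [8, 26], with the biactive set decomposed according to the sign of $p$.

By [11, Corollary 4.5], the first order system of $(\mathcal P_{\alpha,\gamma})$ for $y$, $p=\nu u\in H_0^1(\Omega)$ and $r\ge0$ is

$$-\Delta y=p/\nu+\xi+f,\tag{3.2a}$$
$$-\Delta p=y_d-y+(\bar\lambda-\gamma y)^+-r\xi,\tag{3.2b}$$
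$$\kappa\xi=(p-ry)^+,\tag{3.2c}$$

together with $(y,\xi)\le\alpha$ and $r((y,\xi)-\alpha)=0$. By elliptic regularity, solutions of (3.2) satisfy $y,p\in W^{2,q}(\Omega)$ for every $q<\infty$.

**Definition 3.2.** For a solution of (3.2) let $\Lambda=\{\gamma y\le\bar\lambda\}$ and
$$T=\{(z,\eta)\in\mathcal X\times L^2(\Omega):\eta=0\text{ a.e. on }\{\xi=0\}\},$$
$$Q(z,\eta)=\|z\|^2+\nu\|\Delta z+\eta\|^2+\kappa\|\eta\|^2+\gamma\int_\Lambda z^2+2r(z,\eta).$$
Its *Morse index* is the largest dimension of a subspace of $T$ on which $Q$ is negative definite.

**Lemma 3.3.** *A local minimizer of $(\mathcal P_{\alpha,\gamma})$ has Morse index at most one.*

*Proof.* Suppose that $Q$ is negative definite on a plane in $T$. Then $r>0$, so $(y,\xi)=\alpha$. By density we may assume that the components $\eta$ in this plane are bounded and supported in $\{\xi\ge\epsilon\}$ for some $\epsilon>0$. Choose $(z,\eta)\neq0$ in the plane with $(z,\xi)+(y,\eta)=0$.

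For small $t$ there is $\tau_t=O(t^2)$ such that $y_t=(1+\tau_t)(y+tz)$ and $\xi_t=\xi+t\eta\ge0$ satisfy $(y_t,\xi_t)=\alpha$. On this feasible curve the objective equals $L-r\alpha$. By (3.2) and dominated convergence,
$$L(y_t,\xi_t)\le L(y,\xi)+\tfrac12t^2Q(z,\eta)+o(t^2),$$
which contradicts minimality. □

### 3.2. Admissible sequences and their limits

From now on the parameters satisfy

$$\gamma_k\to\infty,\qquad\sup_k\kappa_k^2\gamma_k<\infty.\tag{3.3}$$

The next definition also allows for inexact solves.

**Definition 3.4.** A sequence $(y_k,p_k,\xi_k,r_k)$ is *admissible* if it solves (3.2) with parameters $\kappa_k,\gamma_k$ and data $f_k\to f$, $y_{d,k}\to y_d$ in $L^\infty(\Omega)$, and if
$$r_k^2\le\kappa_k\gamma_k,\qquad\limsup_{k\to\infty}\,(y_k,\xi_k)\le0.$$

We often drop the index $k$. Limits carry a tilde, estimates hold for large $k$, and constants do not depend on $k$. We set
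$$F=p/\nu+f_k,\qquad \mu=\gamma y^--r\xi,\qquad g=y_{d,k}-y+(\bar\lambda-\gamma y)^+-\gamma y^-.$$
Note that $0\le(\bar\lambda-\gamma y)^+-\gamma y^-\le\bar\lambda$. The equations become

$$-\Delta y=F+\xi,\qquad-\Delta p=g+\mu.\tag{3.4}$$

**Proposition 3.5.** (i) *There is $C_0$, depending only on $\Omega$ and the data in* (H)*, with the following property. If* (3.3) *holds, $\alpha_k\to0$ and $\alpha_k\kappa_k\gamma_k\ge C_0$, then every sequence of stationary points of $(\mathcal P_{\alpha_k,\gamma_k})$ is admissible after finitely many terms are dropped.*

(ii) *Every admissible sequence satisfies*
$$\|\nabla y\|+\|\nabla p\|+r^2|(y,\xi)|\le C,\qquad\|y^-\|+(y^-,\xi)\le C\gamma^{-2/3}.\tag{3.5}$$
*Along any subsequence with $p_k\rightharpoonup\tilde p=:\nu\tilde u$ in $H_0^1(\Omega)$, we have $y_k\to\tilde y=S(\tilde u)$ in $H_0^1(\Omega)$ and $\xi_k\to\tilde\xi=\Xi(\tilde u)$ in $H^{-1}(\Omega)$. Moreover,*
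$$\lambda_k:=(\bar\lambda-\gamma_ky_k)^+-r_k\xi_k\rightharpoonup\tilde\lambda:=-\Delta\tilde p+\tilde y-y_d\quad\text{in }H^{-1}(\Omega).$$

**Remark 3.6.** The update $\kappa=\gamma^{-1/2}$, $\alpha=\alpha_0(\gamma_0/\gamma)^{1/2}$ of [11] is covered by (i) if $\alpha_0\sqrt{\gamma_0}\ge C_0$. The choice $\kappa=\gamma^{-1/2}$, $\alpha=\gamma^{-\vartheta}$ with $0<\vartheta<1/2$ is covered for all data.

*Proof of Proposition 3.5.* We treat both kinds of sequences together. Let $X=1+\|\nabla y\|+\|\nabla p\|$ and $s=\|y^-\|$. Testing the two equations in (3.4) with $y^-$ gives
$$\|\nabla y^-\|^2+(\xi,y^-)\le CXs,\qquad \gamma s^2\le X\|\nabla y^-\|+CXs+r(\xi,y^-).\tag{3.6}$$
Hence $s\le CX(\gamma^{-2/3}+r/\gamma)$.

Next test (3.2a) with $\nu y$ and (3.2b) with $p$, and add. The terms $(p,y)$ cancel. By (3.2c), $(\xi,p)\ge r(y,\xi)$ and $(y^-,p)\le\kappa(\xi,y^-)-rs^2$. Therefore
$$\nu\|\nabla y\|^2+\|\nabla p\|^2+r^2(y,\xi)\le C_1X+\big(C\kappa\gamma Xs-r\gamma s^2\big),$$
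where $C_1$ depends only on the data. If $r\le\gamma^{1/3}$, the bracket is at most $C\kappa\gamma^{1/3}X^2$. Otherwise Young's inequality bounds it by $C\kappa^2\gamma X^2/r$. In both cases it is at most $o(1)X^2$, by (3.3).

For stationary points, $r^2(y,\xi)=r^2\alpha\ge0$. So for large $k$ both $X$ and $r^2\alpha$ are bounded in terms of the data, say $r^2\alpha\le C_0$. This proves (i).

For admissible sequences, $r\le C\gamma^{1/4}$. Thus $s\le CX\gamma^{-2/3}$ and $r^2(y,\xi)\ge-r^2(y^-,\xi)\ge-C\gamma^{-1/6}X^2$. This gives (3.5). Any weak limit $\tilde y$ is therefore nonnegative. For $0\le v\in H_0^1(\Omega)$,
$$(\nabla y,\nabla(v-y))\ge(F,v-y)-(y,\xi).\tag{3.7}$$
Taking $v=\tilde y$ shows that the convergence is strong. Passing to the limit in (3.7) then gives $\tilde y=S(\tilde u)$. The remaining limits follow from (3.2). □

**Lemma 3.7.** *For an admissible sequence, $p$ and $F$ are bounded in $L^\infty(\Omega)$. If $r\ge1$, so are $y$ and $g$.*

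*Proof.* On $\{p\le0\}$ we have $\kappa\xi\le ry^-$. Since $r^2\le\kappa\gamma$,
$$\mu\ge0\quad\text{on }\{p\le0\}.\tag{3.8}$$
By (F1), $-\Delta p^-\le|g|$, and hence $p^-\le C$. So $F\ge-N$ for a constant $N>0$. Consider
$$E=\tfrac12(p^+)^2+\tfrac{\kappa\gamma}2(y^-)^2-\kappa N(p+ry).$$
Using (3.4) and dropping nonnegative terms, we find
$$\Delta E\ge\gamma y^-\big(\kappa\xi-p^++\kappa(F+N)\big)-p^+g+\kappa N(g+rF).$$
The first term is nonnegative because $\kappa\xi\ge p^+$ on $\{y<0\}$. Moreover, $p$ and $g$ are bounded in $L^4(\Omega)$, and $\kappa(1+r)\to0$. Thus $E\le C$ by (F1).

Let $P=\|p^+\|_\infty$. Since $\xi=0$ on $\{ry>P\}$,
$$-\Delta(ry-P)^+\le r|F|.\tag{3.9}$$
Hence $ry\le P+Cr$. It follows that $\frac12P^2\le C+\kappa N(2P+Cr)$, so $P\le C$. Finally, $-\Delta y\ge-N$ gives $y\ge-C$, and $y\le C$ if $r\ge1$. □

We now fix a subsequence as in Proposition 3.5(ii) along which $r_k$ converges in $[0,\infty]$. Let $A=\{\tilde y=0\}$.

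**Lemma 3.8.** (i) *$\tilde\lambda=\tilde\xi=0$ in the open set $\{\tilde y>0\}$. If $r_k\to\infty$, then $y_k\to\tilde y$ locally uniformly.*

(ii) *$\tilde p^-\tilde\xi=0$ a.e., and $\langle\tilde\lambda,v\rangle\ge0$ if $v\in H_0^1(\Omega)$ and $0\le v\le t\tilde p^-$ for some $t>0$.*

(iii) *$\tilde p(x)\le-\nu f(x)$ at every Lebesgue point $x\in A$ of $\tilde p$.*

*Proof.* (i) By (F2), $y_k(x)\ge[y_k]_{B_\rho(x)}-C\rho^2$. As $\tilde y$ is continuous, $(y_k-\tilde y)^-\to0$ locally uniformly. If $r_k\to\infty$, the same argument applied to (3.9) gives the upper bound.

On compact subsets of $\{\tilde y>0\}$ we therefore have $\lambda_k=-r_k\xi_k$ for large $k$. If $r_k\to\infty$, then $\xi_k=0$ there by (3.2c). Otherwise $r_k\xi_k$ tends to a multiple of $\tilde\xi$, which vanishes there.

(ii) By (3.2c) and (3.5), $(p^-,\xi)\le r(y^-,\xi)\to0$. This gives the first claim.

For the second we may take $t=1$. Put $d_k=(v-p_k^-)^+$ and $v_k=v-d_k=\min(v,p_k^-)$. Then $d_k\rightharpoonup0$ in $H_0^1(\Omega)$, and
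$$(\nabla p_k,\nabla v_k)=-(\nabla p_k^-,\nabla v)+(\nabla v,\nabla d_k)-\|\nabla d_k\|^2.$$
By (3.8), $(\lambda_k,v_k)\ge0$. Hence
$$0\le\limsup\,(\lambda_k,v_k)\le-(\nabla\tilde p^-,\nabla v)+(\tilde y-y_d,v)=\langle\tilde\lambda,v\rangle.$$

(iii) Since $\Delta\tilde y\le-\tilde p/\nu-f$, (F2) gives
$$0\le[\tilde y]_{\partial B_\rho(x)}\le-\big(\tilde p(x)/\nu+f(x)+o(1)\big)\rho^2/(2n)\quad\text{as }\rho\to0.\qquad□$$

## 4. From C- to M-stationarity

### 4.1. The convergence theorem

**Theorem 4.1.** *Assume* (H) *and* (3.3)*. Consider an admissible sequence whose Morse indices are at most $m$. Then $\{p_k/\nu\}$ is relatively compact in $L^2(\Omega)$, and every accumulation point $\tilde u$ has the following properties.*

(i) *There are a set $\Sigma$ of at most $m$ points and an open set $U\subset\Omega$ such that*
$$(\{\tilde y>0\}\cup\{\tilde p>0\})\setminus\Sigma\subset U,\qquad\tilde\lambda=\tilde\xi=0\ \text{ in }U.$$

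(ii) *If $n\in\{2,3\}$, then $\tilde u$ is M-stationary.*

*In particular, for $n\in\{2,3\}$ and parameters as in Proposition* 3.5(i)*, local minimizers of $(\mathcal P_{\alpha_k,\gamma_k})$ accumulate only at M-stationary points.*

The proof needs four lemmas. In all of them $r_k\to\infty$, and $x_0$ is a fixed point of $A\cap\{\tilde p>0\}$. Balls $B_R$ are centered at $x_0$ unless stated otherwise. The radius $R$ is independent of $k$, but it may decrease from one lemma to the next.

**Lemma 4.2.** *There are $M,R>0$ such that $p\ge My$ in $B_R$ for large $k$. In particular, $\xi>0$ on $B_R\cap\{y<0\}$.*

*Proof.* By Lemma 3.8(iii), $\sigma:=-f(x_0)/4>0$. Choose $M$ with $M\sigma\ge1+\|g\|_\infty$ for all large $k$. By Lemma 3.8(i), there is a ball about $x_0$ in which $f_k\le-2\sigma$ and $My\le\nu\sigma$. We work in this ball.

Let $v=My-p$. On $\{v>0\}$ we have $F\le-\sigma$ and, once $r>M$, also $\kappa\xi\le(r-M)y^-$. Thus $(r+M)\xi\le\gamma y^-$ there, and
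$$\Delta v=-MF+g+\gamma y^--(r+M)\xi\ge1\quad\text{on }\{v>0\}.$$
So $v^+$ is subharmonic. As in [6], the maximum principle for $v-|x-x_1|^2/(2n)$ on $\{v>0\}\cap B_\rho(x_1)$ shows that
$$v(x_1)>0\quad\Longrightarrow\quad\sup_{B_\rho(x_1)}v\ge\rho^2/(2n).\tag{4.1}$$

The limit $\tilde v^+=(M\tilde y-\tilde p)^+$ is bounded and subharmonic. The set $\{\tilde v>0\}$ has density zero at $x_0$. For $\omega(\rho)=\operatorname{ess\,sup}_{B_\rho}\tilde v^+$ and small $\rho$, the mean value inequality gives
$$\omega(\rho)\le2^n\,\frac{|\{\tilde v>0\}\cap B_{2\rho}|}{|B_{2\rho}|}\,\omega(2\rho)\le\tfrac18\,\omega(2\rho).$$
Hence $\omega(\rho)=O(\rho^3)$. Fix a small $R$ with $3^n\omega(3R)<R^2/(2n)$. Since $v_k^+\to\tilde v^+$ in $L^1$, for large $k$ we obtain
$$\sup_{B_{2R}}v^+\le3^n[v^+]_{B_{3R}}<R^2/(2n).$$
By (4.1), $v\le0$ in $B_R$. Finally, $\kappa\xi\ge(r-M)y^-$ in $B_R$. □

We introduce the scales $\beta=(\kappa\gamma)^{1/2}$ and $\ell=(\kappa/\gamma)^{1/4}$. They satisfy
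$$1\le r\le\beta,\qquad\gamma\ell^2=\beta,\qquad\beta\ell^2=\kappa,\qquad\kappa\beta^2=\kappa^2\gamma\le C.\tag{4.2}$$
For $w=p-ry$ we have $w^+=\kappa\xi$ and
$$\Delta w=2r\xi-\gamma y^-+rF-g.\tag{4.3}$$

**Lemma 4.3.** *After decreasing $R$, we have $y\ge-C\ell^2$ and $\xi\le C$ in $B_R$. Consequently,*
$$|\mu|+|\Delta w|\le C\beta\ \text{ and }\ p\ge-C\kappa\ \text{ in }B_R,\qquad|p|\le C\kappa\ \text{ in }B_R\cap\Lambda.\tag{4.4}$$

*Proof.* For $x_1\in B_{R-3\ell}$ and $|x|\le3$, put
$$Y(x)=\ell^{-2}y(x_1+\ell x),\qquad W(x)=\kappa^{-1}w(x_1+\ell x),\qquad\theta=r/\beta\le1.$$
By (3.4), (4.3) and Lemma 4.2,
$$|\Delta Y+W^+|\le C,\qquad|\Delta W-2\theta W^++Y^-|\le C,\qquad W>0\text{ on }\{Y<0\}.$$
In Steps 1 and 2, balls are centered at the origin, and we assume $Y\ge-a$ in $B_3$ for some $a\ge1$.

*Step 1. If $Y(0)\le0$, then $W\le Ca$ in $B_1$.* By (F2),
$$-a\le[Y]_{\partial B_3}-Y(0)\le C-c\int_{B_2}W^+.$$
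Also $\Delta W^+\ge-a-C$. The mean value inequality for $W^+$ gives the claim.

*Step 2. There are $\epsilon\in(0,1)$ and $a_0\geq1$ such that $a\ge a_0$ implies $Y(0)\ge-(1-\epsilon)a$.* Suppose that $Y(0)<-(1-\epsilon)a$. By Step 1, $|\Delta Y|\le Ca$ in $B_1$. Then (F3) gives $Y+a\le Ca(\epsilon+t^2)$ in $B_t$ for $t\le1/2$. Fix $t$ so small that $Y\le-a/2$ in $B_t$ whenever $\epsilon\le t^2$.

In $B_t$ we now have $W>0$ and, for large $a_0$, also $-\Delta W+2W\ge a/4$. Comparison yields $W\ge a(t^2-|x|^2)/(8n+8)$. By (F2) again,
$$-\epsilon a\le[Y]_{\partial B_t}-Y(0)\le C-c\,a\,t^4.$$
This is impossible if $\epsilon\le ct^4/2$ and $a_0$ is large.

*Step 3. The bound for $y$.* Let $a(\rho)=\max(a_0,\ell^{-2}\sup_{B_\rho}y^-)$. Step 2 gives
$$a(\rho-3\ell)\le\max\big(a_0,(1-\epsilon)a(\rho)\big).$$
We have $a(R)\le C\ell^{-2}$ and $\ell\to0$. Iterating $\lfloor R/(12\ell)\rfloor$ times gives $a(3R/4)=a_0$ for large $k$.

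*Step 4. The bound for $\xi$.* By Steps 1 and 3, $\xi\le C_2$ on $B_{5R/8}\cap\{y\le0\}$. We may take $C_2\ge\|F\|_\infty+\|g\|_\infty$. On $B_{5R/8}\cap\{\xi>C_2\}$ we then have $y>0$, and (4.3) gives $\kappa\Delta\xi\ge\xi$. Moreover, $\kappa\xi\le p^++ry^-\le C$ in $B_{3R/4}$.

For $x_1\in B_{R/2}$ consider
$$\psi=C_2+C_3\kappa^{-1}\big(|x-x_1|^2+2n\kappa\big).$$
It satisfies $\kappa\Delta\psi\le\psi$. For large $C_3$, independent of $k$, it dominates $\xi$ on the boundary of $B_{R/8}(x_1)\cap\{\xi>C_2\}$. Hence $\xi(x_1)\le C_2+2nC_3$.

Finally, (4.4) follows from (4.2), (4.3) and $My\le p\le\kappa\xi+ry$. On $\Lambda$ we use $ry\le Cr/\gamma\le C\kappa$. □

**Lemma 4.4.** *Suppose that $Q_k\ge0$ on all elements of $T_k$ supported in a fixed ball about $x_0$. Then, after decreasing $R$,*
$$r^3\int_{B_R}y^+\xi\le C.\tag{4.5}$$

*Proof.* Let $\zeta$ be a smooth cutoff function that equals one near $x_0$ and is supported in $B_R$ and in the given ball. Set
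$$z=\zeta p,\qquad\eta=\zeta\mu.$$
By Lemma 4.2, $\mu=0$ on $B_R\cap\{\xi=0\}$, so $(z,\eta)\in T$. By (3.4),
$$\Delta z+\eta=-\zeta g+2\nabla\zeta\cdot\nabla p+p\Delta\zeta,$$
which is bounded in $L^2(\Omega)$. Therefore
$$0\le Q(z,\eta)\le C+\int\zeta^2\big(\kappa\mu^2+2rp\mu+\gamma p^2\chi_\Lambda\big).$$
On $\Lambda$ the bracket is at most $C\kappa\beta^2\le C$, by (4.2) and (4.4). Off $\Lambda$ we have $y>0$, $\mu=-r\xi$ and $p\xi=\kappa\xi^2+ry\xi$. So there the bracket equals $-\kappa r^2\xi^2-2r^3y\xi$. This proves the estimate off $\Lambda$. On $\Lambda$ we have $r^3y^+\xi\le C\beta^3/\gamma=C\kappa\beta\le C$. □

**Lemma 4.5.** *If* (4.5) *holds, then $p_k$ is bounded in $W^{1,4}$ near $x_0$, and $\tilde\lambda=\tilde\xi=0$ near $x_0$.*

*Proof.* By (4.4), $q=p+C\kappa$ is nonnegative in $B_R$ for a suitable $C$. It is bounded, and $\Delta q=-\mu-g$. We first show that, after decreasing $R$,
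$$\int_{B_R}q(\Delta q)^2+\int_{B_R}|\nabla q|^2(\Delta q)^+\le C.\tag{4.6}$$

Since $q\le C\kappa+ry^+$, we have $q\mu^2\le C\kappa\beta^2+Cr^3y^+\xi$. This bounds the first integral.

For the second, $(\Delta q)^+\le r\xi+C$, and $\nabla q=r\nabla y+\nabla w^+$ on $\{\xi>0\}$. The function $h=y+C\ell^2$ is positive for a suitable $C$, and both $h$ and $\Delta h$ are bounded. Applying (F3) with $t=c\sqrt{h(x)}$ and small $c$ gives
$$|\nabla y|^2\le C(y^++\ell^2)\quad\text{in }B_{R/2}.$$
Caccioppoli's inequality, with $w^+\le C\kappa$ and $|\Delta w|\le C\beta$, gives $\int_{B_{R/2}}|\nabla w^+|^2\le C\kappa\beta$. Hence
$$\int_{B_{R/2}}r\xi|\nabla q|^2\le Cr^3\int_{B_{R/2}}y^+\xi+Cr^3\ell^2+Cr\kappa\beta\le C,$$
by (4.2) and (4.5). This proves (4.6).

Let $0\le\zeta\in C_c^\infty(B_R)$ equal one on $B_{R/2}$, and set
$$\psi=\zeta^4,\qquad I_2=\int\psi\,q|D^2q|^2,\qquad I_4=\int\psi|\nabla q|^4.$$
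Multiply the identity $(\Delta q)^2-|D^2q|^2=\operatorname{div}\big(\Delta q\,\nabla q-\frac12\nabla|\nabla q|^2\big)$ by $\psi q$ and integrate by parts. This gives
$$I_2=\int\psi\big(q(\Delta q)^2+\tfrac32|\nabla q|^2\Delta q\big)+\int\big(q\Delta q+|\nabla q|^2\big)\nabla q\cdot\nabla\psi+\tfrac12\int q|\nabla q|^2\Delta\psi.$$
The formula holds for $q\in W^{2,4}$ by mollification. By (3.5), (4.6) and Hölder's inequality, $I_2\le C+CI_4^{3/4}$. On the other hand,
$$I_4=-\int q\operatorname{div}\big(\psi|\nabla q|^2\nabla q\big)\le CI_2^{1/2}I_4^{1/2}+CI_4^{3/4}.$$
Together these give $I_4\le C$.

Since $n\le3$, Morrey's theorem shows that $p_k\to\tilde p$ uniformly in $B_{R/2}$. So there are $\delta>0$ and a smaller ball $B$ about $x_0$ in which $p\ge2\delta$. For large $k$, (4.4) shows that $B\cap\Lambda$ is null, and $ry\ge p-\kappa\xi\ge\delta$ in $B$. Therefore
$$\int_B|\lambda_k|=\int_Br\xi\le\frac{r^2}\delta\int_By\xi\le\frac C{\delta r}\to0.$$
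Thus $\tilde\lambda=\tilde\xi=0$ in $B$. □

*Proof of Theorem 4.1.* Compactness follows from (3.5). Pass to a subsequence as in Lemma 3.8 that converges to $\tilde u$.

(i) If $r_k\to\tilde r<\infty$, then $p\le\kappa\xi+ry$ gives $\tilde p\le\tilde r\tilde y$. In this case we take $U=\{\tilde y>0\}$ and $\Sigma=\emptyset$.

Now let $r_k\to\infty$. Let $\Sigma$ consist of those $x\in\Omega$ such that every ball about $x$ supports, for all sufficiently large $k$, an element of $T_k$ with $Q_k<0$. Elements with disjoint supports are $Q_k$-orthogonal. Hence $\Sigma$ has at most $m$ points.

If $x_0\in(A\cap\{\tilde p>0\})\setminus\Sigma$, the hypothesis of Lemma 4.4 holds along a further subsequence. Lemma 4.5 then gives $\tilde\lambda=\tilde\xi=0$ in a ball about $x_0$. We let $U$ be the union of these balls with $\{\tilde y>0\}$.

(ii) By (i) and Lemma 3.8(ii), $\tilde p=0$ a.e. on $\{\tilde\xi>0\}$. Since $n\ge2$, the set $\Sigma$ has capacity zero. So by (F4),
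$$\langle\tilde\lambda,v\rangle=0\quad\text{if }v=0\text{ q.e. on }A\cap\{\tilde p\le0\}.\tag{4.7}$$
Let $v$ be as in (3.1). Then (4.7) applies to $v^-$. The function $v^+$ vanishes q.e. on $\{\tilde y+|\tilde p|=0\}$. By (F5), it is the $H_0^1$-limit of functions $v_i$ with $0\le v_i\le t_i(\tilde y+|\tilde p|)$. Write
$$v_i=\min(v_i,t_i\tilde p^-)+(v_i-t_i\tilde p^-)^+.$$
Lemma 3.8(ii) applies to the first summand and (4.7) to the second. Hence $\langle\tilde\lambda,v\rangle\ge0$. □

**Remark 4.6.** The index bound enters only through (4.5). It can therefore be replaced by the first order condition $\sup_kr_k^3(y_k^+,\xi_k)<\infty$. Then $\Sigma=\emptyset$, and the limit is M-stationary for all $n\le3$. This condition is weaker than the boundedness of $r_k$ discussed in [11, Remark 4.10].

### 4.2. From M- to strong stationarity

The following criterion puts no restriction on the biactive set inside $\{f>0\}$.

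**Corollary 4.7.** *In the situation of Theorem* 4.1(ii)*, let $f\in C^2(\Omega)$ and $\nu\Delta f\ne y_d$ a.e. in $\{f<0\}$. Suppose that $A\cap\{f<0\}$ has positive upper Lebesgue density at q.e. point of $A\cap\{f\le0\}$. Then $\tilde u$ is strongly stationary.*

*Proof.* In $U$ we have $\tilde p\in H^2_{\rm loc}$. Almost everywhere on $A\cap U$ the state equation gives $\tilde p=-\nu f$, and then the adjoint equation gives $\nu\Delta f=y_d$. So $A\cap U\cap\{f<0\}$ is null. By the density assumption it has capacity zero. Theorem 4.1(i) and Lemma 3.8(iii) now give $\tilde p\le0$ q.e. on $A$. Thus $\tilde\xi=-f-\tilde p/\nu>0$ a.e. on $A\cap\{f<0\}$.

Let $v$ be as in Definition 3.1(iii). It vanishes a.e. on $A\cap\{f<0\}$. By the density assumption and (F4), it vanishes q.e. on $A\cap\{f\le0\}$. This set contains $A\cap\{\tilde p=0\}$, by Lemma 3.8(iii). So (3.1) applies to $v$. □

## 5. Lower level sets

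We write $j^a=\{u\in L^2(\Omega):j(u)<a\}$.

**Theorem 5.1.** *Assume* (H) *and let $n\in\{2,3\}$.*

(i) *If $a<b$ and $[a,b]$ contains no M-stationary value, then the inclusion $j^a\hookrightarrow j^b$ is a homotopy equivalence.*

(ii) *Let $u_0,u_1\in L^2(\Omega)$, and let $c=\inf_\phi\max_tj(\phi(t))$, where $\phi$ ranges over the continuous paths from $u_0$ to $u_1$. If $c>\max(j(u_0),j(u_1))$, then $c$ is an M-stationary value.*

For the proof we choose
$$\bar\lambda=0,\qquad\gamma_k=k,\qquad\kappa_k=k^{-1/2},\qquad r_k=\tfrac12\sqrt{\kappa_k\gamma_k},$$
and denote the function (2.2) by $L_k$. Its stationary points on $\mathcal D$ are the solutions of (3.2). Young's inequality gives
$$L_k\ge J+\tfrac\kappa4\|\xi\|^2+\tfrac\gamma4\|y^-\|^2+r(y^+,\xi).\tag{5.1}$$
Let $V_m\subset\mathbb R$ be the set of all limits of values $L_{k_i}(x_i)$, where $k_i\to\infty$ and $x_i$ is a stationary point of $L_{k_i}$ of Morse index at most $m$. A diagonal argument shows that $V_m$ is closed.

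**Lemma 5.2.** (i) *Every element of $V_m$ is an M-stationary value.*

(ii) *Let $b\in\mathbb R$ and $\delta>0$. For large $k$, every $x\in\mathcal D$ with $L_k(x)\le b$ satisfies $j(u(x))\le L_k(x)+\delta$.*

*Proof.* If $L_k(y_k,\xi_k)$ is bounded, then (5.1) shows that $u_k=u(y_k,\xi_k)$ is bounded, $y_k^-\to0$ and $\limsup\,(y_k,\xi_k)\le0$.

(i) A sequence defining an element of $V_m$ is therefore admissible. By Theorem 4.1, a subsequence converges to an M-stationary point $\tilde u$. By (3.5), $r(y,\xi)\to0$ and $\gamma\|y^-\|^2\to0$. Also $\kappa\|\xi\|^2=(p,\xi)-r(y,\xi)\to(\tilde p,\tilde\xi)=0$. Hence the values converge to $j(\tilde u)$.

(ii) Suppose the claim fails along a sequence, and assume $u_k\rightharpoonup u$. Inequality (3.7) holds with $F=u_k+f$. It shows first that $y_k$ is bounded in $H_0^1(\Omega)$, and then, as before, that $y_k\to S(u)$. Also $S(u_k)\to S(u)$. So $j(u_k)-J(y_k,u_k)\to0$. Since $J\le L_k$, this is a contradiction. □

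Now fix $k$. Let $\Pi$ be the $L^2$-projection onto the span $E_d$ of the first $d$ Dirichlet eigenfunctions, and let $\sigma_1<\sigma_2\le\dots$ be the eigenvalues. Apart from the convex term $\frac\gamma2\|y^-\|^2$, the function $L_k$ is quadratic. With constants depending on $k$, its quadratic part satisfies
$$\|z\|^2+\nu\|\Delta z+\eta\|^2+\kappa\|\eta\|^2+2r(z,\eta)\ge c_k\big(\|\Delta z\|^2+\|\eta\|^2\big)-C_k\|z\|^2.$$
For large $d$ this form is coercive on $\{\Pi z=0\}$. So $L_k$ is strongly convex on each fiber $\{(y,\xi)\in\mathcal D:\Pi y=t\}$, $t\in E_d$. Let $x(t)=(y(t),\xi(t))$ be the minimizer on this fiber, and put $\Phi(t)=L_k(x(t))$.

The fibers are translates of each other, and $L_k'$ is Lipschitz. Hence $x(\cdot)$ is Lipschitz and $\Phi\in C^1(E_d)$. By (5.1), $\Phi$ grows at least quadratically. The point $x(t)$ solves (3.2) with $y_d$ replaced by $y_d+\nabla\Phi(t)$. In particular, critical points of $\Phi$ give stationary points of $L_k$. By (3.2b) and (3.2c), the map $t\mapsto\xi(t)$ is continuous into $C(\bar\Omega)$.

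**Lemma 5.3.** *Let $\nabla\Phi(t_0)=0$, and let $x(t_0)$ have Morse index greater than $m$. Then there are a subspace $H\subset E_d$ of dimension $m+1$ and $c>0$ such that*
$$\Phi(t+h)+\Phi(t-h)-2\Phi(t)\le-c\|h\|^2\tag{5.2}$$
*for all $t$ near $t_0$ and all small $h\in H$.*

*Proof.* Let $Q$ be negative definite on a subspace $Z\subset T$ of dimension $m+1$. We may assume that the components $\eta$ are bounded and supported in $\{\xi(t_0)\ge\epsilon\}$ for some $\epsilon>0$. Let $Q_\delta$ be the form obtained by replacing $\Lambda$ with $\{y(t_0)\le\delta\}$. For small $\delta>0$ it is still negative definite on $Z$.

For $t$ near $t_0$ and small $e=(z,\eta)\in Z$, the points $x(t)\pm e$ lie in $\mathcal D$, and $\|y(t)-y(t_0)\|_\infty+\|z\|_\infty\le\delta$. Therefore
$$\begin{aligned}\Phi(t+\Pi z)+\Phi(t-\Pi z)-2\Phi(t)&\le L_k(x(t)+e)+L_k(x(t)-e)-2L_k(x(t))\\&\le Q_\delta(e).\end{aligned}$$
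The map $e\mapsto\Pi z$ is injective on $Z$, because $Q$ is positive definite on its kernel. We take $H$ to be the image of $Z$. □

Let $D^m$ denote the closed unit ball of $\mathbb R^m$.

**Lemma 5.4.** *Let $a<b$ and $[a,b]\cap V_m=\emptyset$. Then every continuous map $\phi:(D^m,\partial D^m)\to(j^b,j^a)$ is homotopic, through maps of pairs, to a map into $j^a$.*

*Proof.* Choose $\delta\in(0,b-a)$ such that $[a-5\delta,b]\cap V_m=\emptyset$ and
$$j\circ\phi\le b-5\delta\ \text{ on }D^m,\qquad j\circ\phi\le a-5\delta\ \text{ on }\partial D^m.$$
The lift $\hat\phi=(S\circ\phi,\Xi\circ\phi)$ is continuous, and $L_k\circ\hat\phi=j\circ\phi+\frac\kappa2\|\Xi\circ\phi\|^2$. Fix $k$ so large that

* $L_k\circ\hat\phi\le j\circ\phi+\delta$,
* the conclusion of Lemma 5.2(ii) holds, and
* every stationary point of $L_k$ with value in $[a-5\delta,b]$ has Morse index greater than $m$.

Put $\tau=\Pi S\circ\phi$. Move $\hat\phi$ linearly to $x\circ\tau$. By convexity on the fibers, $L_k$ does not increase during this homotopy.

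Let $\Psi$ be a mollification of $\Phi$ plus a small linear function. By Sard's theorem we can choose it to be a Morse function. These approximations are uniformly coercive and converge to $\Phi$ in $C^1_{\rm loc}$. So we may assume $|\Psi-\Phi|\le\delta$ wherever $\min(\Phi,\Psi)\le b$.

The critical points of $\Phi$ with values in $[a-5\delta,b]$ form a compact set. Cover it by finitely many open balls on whose doubles (5.2) holds. If $\Psi$ is a sufficiently close approximation, it inherits (5.2) in these balls, and they contain all critical points of $\Psi$ with values in $[a-4\delta,b-\delta]$. These critical points therefore have index at least $m+1$.

Choose regular values $a'\in(a-3\delta,a-2\delta)$ and $b'\in(b-3\delta,b-2\delta)$ of $\Psi$. Then $\tau$ maps $(D^m,\partial D^m)$ into $(\{\Psi\le b'\},\{\Psi\le a'\})$. By classical Morse theory [20, §3], the larger set is obtained from the smaller one, up to homotopy, by attaching cells of dimension at least $m+1$. Hence $\tau$ is homotopic, through maps of pairs, to a map into $\{\Psi\le a'\}$.

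Lift this homotopy by $x(\cdot)$, append it to the linear one, and apply $u(\cdot)$. The resulting homotopy starts at $\phi$. By Lemma 5.2(ii), it stays in $j^b$, keeps $\partial D^m$ in $j^a$, and ends in $j^a$. □

*Proof of Theorem 5.1.* (i) By Lemma 5.2(i), $[a,b]$ meets none of the sets $V_m$. Lemma 5.4, for all $m\ge0$, shows that the inclusion is a weak homotopy equivalence. A weak homotopy equivalence between open subsets of a Hilbert space is a homotopy equivalence [21].

(ii) It suffices to show that $c\in V_1$. Otherwise there is $\epsilon>0$ with $[c-\epsilon,c+\epsilon]\cap V_1=\emptyset$ and $u_0,u_1\in j^{c-\epsilon}$. Apply Lemma 5.4 to a path from $u_0$ to $u_1$ in $j^{c+\epsilon}$. The deformed path, together with the tracks of its endpoints, joins $u_0$ to $u_1$ within $j^{c-\epsilon}$. This contradicts the definition of $c$. □

## 6. Examples

In both examples $\nu=1$ and $\bar\lambda=0$.

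**Example 6.1. The role of the index bound.** Let $\varphi>0$ be the normalized first Dirichlet eigenfunction. Take $f=-\varphi$ and $y_d=(\sigma_1+\tau)\varphi$ with $\tau>0$. Let (3.3) hold, and let $r_k\to\infty$ with $r_k^2\le\kappa_k\gamma_k$. For $y=a\varphi$, $\xi=b\varphi$, $p=\pi\varphi$ with $a,b>0$, system (3.2) reads
$$\sigma_1a=\pi+b-1,\qquad\sigma_1\pi=\sigma_1+\tau-a-rb,\qquad\pi=ra+\kappa b.$$
For large $k$ this linear system has a unique solution, and $(\pi,ra,rb)\to(1,1,\tau)$. We obtain an admissible sequence of exact stationary points of $(\mathcal P_{\alpha,\gamma})$ with $\alpha=ab$. Its limit is
$$\tilde y=\tilde\xi=0,\qquad\tilde p=\varphi,\qquad\tilde\lambda=-\tau\varphi.$$
This point is C-stationary but not M-stationary. So the index bound in Theorem 4.1 cannot be dropped.

The index can be computed. In the eigenbasis, $Q$ splits into $2\times2$ blocks. The $i$-th block has one negative direction exactly when $2r\sigma_i+\kappa\sigma_i^2<r^2-1-\kappa$. By Weyl's law, the index grows like $r^{n/2}$.

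Now let $\tau=\tau_k=r_k^{-1/2}$. For large $k$, a solution of (3.2) is given by $b=0$, $a=\tau_k/(1+\sigma_1^2)$ and $\pi=1+\sigma_1a$. This sequence is admissible for $y_d=\sigma_1\varphi$ and has index zero. Its limit has $\tilde y=0$, $\tilde p=\varphi$ and $\tilde\lambda=0$, so it is M-stationary but not strongly stationary. Thus, for admissible sequences, the conclusion of Theorem 4.1 cannot be improved to strong stationarity. This second sequence uses the data perturbations allowed in Definition 3.4.

**Example 6.2. Theorem 5.1 fails for $n=1$.** Let $\Omega=(-1,1)$. Let $G_1$ and $G_0$ be the Dirichlet solution operators on $\Omega$ and on $\Omega\setminus\{0\}$. With $e=(1-|x|)/2$ we have $(G_1u)(0)=(e,u)$ and $G_0u=G_1u-2(e,u)e$. For $i=0,1$, let $u_i$ minimize
$$j_i(u)=\tfrac12\|G_iu-d\|^2+\tfrac12\|u\|^2.$$
Then $(e,u_i)=(e_i,d)$, where $e_i=G_i(I+G_i^2)^{-1}e$. We have $e_1(0)>0$, $e_0(0)=0$ and $e_0\ne0$. So $e_0$ and $e_1$ are linearly independent, and we can choose a bounded $d$ with $(e,u_0)<0<(e,u_1)$.

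Let $\bar j=j_0$ on $\{(e,u)\le0\}$ and $\bar j=j_1$ on $\{(e,u)\ge0\}$. This function is continuous and grows quadratically near each of its local minimizers $u_0,u_1$. Hence its mountain pass value $c$ exceeds $\bar j(u_0)$ and $\bar j(u_1)$. Fix $a,b,R$ with
$$\max(\bar j(u_0),\bar j(u_1))<a<c<b<R^2/2.$$

Set $y_0=K|x|(1-|x|)/2$, $y_d=y_0+d$ and $f_0=-y_0''=K(1-\delta_0)$, where $\delta_0$ is the Dirac measure. For large $K$ and all $\|u\|\le R$, the function
$$y=y_0+G_1u+2(e,u)^-e$$
is positive in $\Omega\setminus\{0\}$. It solves the obstacle problem with source $f_0$ and $\xi=2(e,u)^-\delta_0$. On this ball the reduced objective is therefore $\bar j$.

Now replace $\delta_0$ by a smooth mollification. The resulting data $f_\epsilon$ satisfy (H), and $f_\epsilon\to f_0$ in $H^{-1}(\Omega)$. The reduced objectives converge to $\bar j$ uniformly on the ball, and they exceed $b$ outside it. So for small $\epsilon$, the points $u_0,u_1$ lie in $j^a$ and their mountain pass value lies in $(a,b)$. In particular, they are connected in $j^b$ but not in $j^a$.

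We claim that $[a,b]$ contains no M-stationary value for small $\epsilon$. Otherwise take corresponding points $u_\epsilon$. Since $\langle\lambda_\epsilon,u_\epsilon\rangle\le0$, they are bounded in $H_0^1(\Omega)$. Along a subsequence, controls and states converge uniformly to $u$ and $y$, with $\bar j(u)\in[a,b]$ and $\lambda_\epsilon\rightharpoonup\lambda_0\delta_0$. There are three cases.

* If $y(0)>0$ or $u(0)>0$, then $\lambda_\epsilon=\xi_\epsilon=0$ in a fixed neighborhood of $0$. Hence $\nabla j_1(u)=0$ and $u=u_1$.
* If $y(0)=u(0)=0$, then $\nabla j_0(u)=0$ and $u=u_0$.
* If $y(0)=0>u(0)$, then $\xi=0$ and $\lambda_0\ge0$. So $(e,u)=0$ and $(\nabla j_1(u),u_1-u)=\lambda_0(e,u_1)\ge0$. Strict convexity forces $u=u_1$.

Each case contradicts $\bar j(u)\ge a$. Thus both parts of Theorem 5.1 fail for $n=1$.

## Appendix A

We list the standard results used above. For the elliptic estimates see [7].

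**(F1)** If $v\in H^2_{\rm loc}$, then $\Delta v^+\ge\chi_{\{v>0\}}\Delta v$ in the sense of distributions (Kato's inequality). If $v\in H_0^1(\Omega)$ and $-\Delta v\le h$ with $h\in L^2(\Omega)$, then $v\le C\|h\|$, since $n\le3$.

**(F2)** If $v\in H^2(B_t(x))$, then
$$[v]_{\partial B_t(x)}-v(x)=\int_0^t\frac sn\,[\Delta v]_{B_s(x)}\,ds.$$
In particular, $\Delta v\ge-N$ with $N\geq0$ implies $v(x)\le[v]_{B_t(x)}+Nt^2$.

**(F3)** If $v\ge0$ and $|\Delta v|\le N$ in $B_{2t}(x)$, then Harnack's inequality and the interior gradient estimate give
$$\sup_{B_t(x)}v+t|\nabla v(x)|\le C\big(v(x)+Nt^2\big).$$

**(F4)** Quasi-every point is a Lebesgue point of $v\in H_0^1(\Omega)$, and the Lebesgue values define its quasi-continuous representative [1, Chapter 6]. If $U\subset\Omega$ is open and $v=0$ q.e. outside $U$, then $v\in H_0^1(U)$ [10, Theorem 4.5]. Finite sets have capacity zero if $n\ge2$.

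**(F5)** Let $K$ be the nonnegative cone of $H_0^1(\Omega)$, and let $w\in K$. The closure of $K-\mathbb R_+w$ is $\{v:v\ge0\text{ q.e. on }\{w=0\}\}$; see [18] and [4, §6.4]. Consequently, if $v\in K$ vanishes q.e. on $\{w=0\}$, then $v=\lim(t_iw-k_i)$ with $t_i\ge0$ and $k_i\in K$. The functions $v_i=(t_iw-k_i)^+$ also converge to $v$, and $0\le v_i\le t_iw$.

## References

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.

[2] A. Alphonse and G. Wachsmuth, *Subdifferentials and penalty approximations of the obstacle problem*, arXiv:2412.13029.

[3] H. Amann, *Saddle points and multiple solutions of differential equations*, Math. Z., 169 (1979), pp. 127–166.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[5] X. Cabré, A. Figalli, X. Ros-Oton and J. Serra, *Stable solutions to semilinear elliptic equations are smooth up to dimension 9*, Acta Math., 224 (2020), pp. 187–252.

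[6] L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl., 4 (1998), pp. 383–402.

[7] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd edition, Springer, 1983.

[8] F. Harder and G. Wachsmuth, *Comparison of optimality systems for the optimal control of the obstacle problem*, GAMM-Mitt., 40 (2018), pp. 312–338.

[9] F. Harder and G. Wachsmuth, *The limiting normal cone of a complementarity set in Sobolev spaces*, Optimization, 67 (2018), pp. 1579–1603.

[10] J. Heinonen, T. Kilpeläinen and O. Martio, *Nonlinear Potential Theory of Degenerate Elliptic Equations*, Oxford University Press, 1993.

[11] M. Hintermüller and I. Kopacka, *Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm*, SIAM J. Optim., 20 (2009), pp. 868–902. Numbering follows IFB-Report No. 11, University of Graz.

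[12] X. M. Hu and D. Ralph, *Convergence of a penalty method for mathematical programming with complementarity constraints*, J. Optim. Theory Appl., 123 (2004), pp. 365–390.

[13] J. Jarušek and J. V. Outrata, *On sharp necessary optimality conditions in control of contact problems with strings*, Nonlinear Anal., 67 (2007), pp. 1117–1128.

[14] H. Th. Jongen, J.-J. Rückmann and V. Shikhman, *MPCC: critical point theory*, SIAM J. Optim., 20 (2009), pp. 473–484.

[15] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, SIAM, 2000.

[16] S. Lämmel and V. Shikhman, *On stability of the Scholtes regularization for mathematical programs with complementarity constraints*, arXiv:2501.07383.

[17] A. C. Lazer and S. Solimini, *Nontrivial solutions of operator equations and Morse indices of critical points of min-max type*, Nonlinear Anal., 12 (1988), pp. 761–775.

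[18] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[19] F. Mignot and J.-P. Puel, *Optimal control in some variational inequalities*, SIAM J. Control Optim., 22 (1984), pp. 466–476.

[20] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[21] R. S. Palais, *Homotopy theory of infinite dimensional manifolds*, Topology, 5 (1966), pp. 1–16.

[22] A.-T. Rauls and G. Wachsmuth, *Generalized derivatives for the solution operator of the obstacle problem*, Set-Valued Var. Anal., 28 (2020), pp. 259–285.

[23] A. Schiela and D. Wachsmuth, *Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints*, ESAIM Math. Model. Numer. Anal., 47 (2013), pp. 771–787.

[24] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

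[25] B. Sharp, *Compactness of minimal hypersurfaces with bounded index*, J. Differential Geom., 106 (2017), pp. 317–339.

[26] G. Wachsmuth, *Towards M-stationarity for optimal control of the obstacle problem with control constraints*, SIAM J. Control Optim., 54 (2016), pp. 964–986.
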